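# A Short Proof of the Optimal Competitive Ratio for the Caterer's Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Caterer's problem, a resource is bought before the demand is known, and a shortfall incurs a fixed cost $b>0$ and a unit cost $\alpha\ge0$. The demand is known only to lie between $\ell$ and $u$. Kodialam derived the optimal randomized competitive ratio, using calculations in which the allocation is at least $\ell$ and the offline cost equals the demand. We give a short proof of this result in the same setting. One integral identity yields both the algorithm's guarantee and the matching lower bound, with no cases on $\alpha$ or $u$. The proof includes the lower bound for small $u$, which the original paper omits. We also solve the version that permits allocations below $\ell$ and compares with the true offline optimum. The two versions agree when $\alpha\ge1$. When $\alpha<1$, we determine exactly when the original formulas remain optimal and give the correct ratio when they do not.

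## 1 INTRODUCTION

Medical supplies and computing capacity are often reserved before anyone knows how much will be needed. If the demand has a known distribution, choosing the amount is a *newsvendor problem* [2]. If it does not, one can ask for a decision whose cost is always within a small factor of the best cost in hindsight [3]. The standard example of this approach is the *ski rental problem*, whose optimal randomized algorithm uses an exponential density [4].

Kodialam [1] applied this approach to a single purchase with a fixed charge for running short. The main result of that paper, developed in its Sections 4–6, is a family of randomized algorithms with matching lower bounds. Its proof is the only earlier one we know of. Our purpose is to give a simpler one.

### 1.1 Caterer's Problem

A caterer prepares $x$ plates at one dollar each, knowing only that the number of guests $y$ lies between $\ell$ and $u$. Unused plates have no value. If $y>x$, the missing plates cost $b+\alpha(y-x)$ dollars.

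### 1.2 Competitive Ratio

The competitive ratio is the worst case, over $y$, of the expected cost divided by the offline cost. Two conventions appear in [1]. The problem is defined with offline cost $\min\{y,b+\alpha y\}$. The randomized analysis, however, uses offline cost $y$ and considers only allocations $x\ge\ell$. We call the setting of that analysis the *basic model*, and the setting of the definition the *unrestricted model*.

We prove the main result of [1] in the basic model for all $b>0$, $\alpha\ge0$ and $0<\ell<u\le\infty$. In the unrestricted model, the claim that the same formulas are optimal is false for some instances with $\alpha<1$. Section 7 gives a counterexample and the exact randomized ratio in that model.

### 1.3 Solution Technique

The proof in [1] derives four algorithms, according to whether $\alpha$ is zero or positive and whether $u$ is large or small. Each time, a mean is computed explicitly and a parameter is chosen to cancel a constant term. Two further calculations construct and normalize demand distributions for large $u$.

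We use one observation in place of these six calculations: the convolution of the shortage cost with $e^{-\alpha s/b}/b$ is the identity function. The caterer lays a multiple of this density upward from $\ell$, and the adversary lays it downward from a point $t$. Neither bound requires us to solve for a threshold, a point mass or a normalizing constant. The formulas of [1] then follow by maximizing a function of one variable.

The distributions themselves are Kodialam's. Our algorithm specializes to those of [1], and our demand distribution is a reweighting of the one used there. The lower bound uses the easy direction of Yao's principle [5], in its standard ratio-of-expectations form [3]. Fixing a target ratio and spending as fast as it allows is also a known idea, used for example in multislope ski rental [6]. What we add is the common argument and the solution of the unrestricted model.

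## 2 PROBLEM DEFINITION

Fix $b>0$, $\alpha\ge0$ and $0<\ell<u\le\infty$. As in [1], allocations and demands are real numbers. Let $I=\{y\in\mathbb R:\ell\le y\le u\}$. The total cost is

$$TC(x,y)=x+S(y-x),\qquad S(d)=\begin{cases}b+\alpha d&\text{if } d>0,\\ 0&\text{if } -\infty\le d\le0.\end{cases}$$

A randomized algorithm is a random allocation $X$, and its competitive ratio is $\sup_{y\in I}\mathbb E[TC(X,y)]/OPT(y)$.

- In the **basic model**, $X\ge\ell$ and $OPT(y)=y$.
- In the **unrestricted model**, $X\ge0$ and $OPT(y)=\min\{y,b+\alpha y\}$.

Sections 3–6 concern the basic model. For $s\ge0$ and $t\ge\ell$, define

$$k(s)=\frac1b e^{-\alpha s/b},\qquad g(s)=\int_0^s k(z)\,dz,\qquad D(t)=\ell+\int_0^{t-\ell}g(s)\,ds.$$

**THEOREM 2.1 (Main theorem).** *In the basic model, the optimal randomized competitive ratio is attained and equals*

$$\lambda_r=\sup_{t\in I}\frac{t}{D(t)}.$$

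Here $1\le\lambda_r<\infty$, since $D(\ell)=\ell$ and $D$ is increasing and eventually grows at least linearly. Section 4 proves the upper bound, Section 5 converts $\lambda_r$ into the formulas of [1], and Section 6 proves the lower bound.

## 3 DETERMINISTIC COMPETITIVE ALGORITHM

For completeness we include the deterministic result of [1], with essentially its original argument. The main theorem does not depend on it.

**THEOREM 3.1.** *Let $\lambda_d=\max\{\alpha,\tfrac12(1+\sqrt{1+4b/\ell})\}$. In the basic model, the allocation $x=\lambda_d\ell$ has ratio at most $\lambda_d$. If $u=\infty$, no deterministic allocation does better.*

**PROOF.** The number $\lambda_d$ is the least $\rho\ge\max\{1,\alpha\}$ with $b\le\rho(\rho-1)\ell$. In particular, $x+b\le\lambda_dx$. If $y\le x$, the cost is $\lambda_d\ell\le\lambda_dy$. If $y>x$, it is $x+b+\alpha(y-x)\le\lambda_dy$.

Conversely, let $u=\infty$ and let $x\ge\ell$ have ratio $\rho$. Taking $y=\ell$, $y\downarrow x$ and $y\to\infty$ gives $x\le\rho\ell$, $x+b\le\rho x$ and $\alpha\le\rho$. Hence $\rho\ge\max\{1,\alpha\}$ and $b\le\rho(\rho-1)\ell$. $\square$

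## 4 RANDOMIZED COMPETITIVE ALGORITHM

### 4.1 One Distribution for Both Players

The identity behind both bounds is that, for $d\ge0$,

$$\int_0^d\big(b+\alpha(d-s)\big)k(s)\,ds=\Big[-(d-s)e^{-\alpha s/b}\Big]_{s=0}^{s=d}=d.\tag{1}$$

For $c\ge1$, let $Z_c\in[0,\infty]$ be a random variable with

$$\Pr[Z_c>s]=(1-c\,g(s))^+\qquad(s\ge0),$$

where $a^+=\max\{a,0\}$. Thus $Z_c$ has density $c\,k(s)$ until one unit of probability is used up. Any probability that is never used is placed at $\infty$.

**LEMMA 4.1.** *For $d\ge0$ we have $\mathbb E[S(d-Z_c)]\le cd$, with equality if $c\,g(d)\le1$.*

**PROOF.** On $(0,d)$ the density of $Z_c$ is at most $ck$, and it equals $ck$ if $c\,g(d)\le1$. Apply (1). $\square$

### 4.2 The Algorithm

For $\lambda\ge1$, define the allocation

$$X_\lambda=\min\{\ell+Z_\lambda,\;u\}.$$

The definition of $D$ gives

$$t-\lambda D(t)=\ell-\lambda\ell+\int_0^{t-\ell}(1-\lambda g(s))\,ds.\tag{2}$$

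The integrand is decreasing, so the supremum of the integral over $t\in I$ is $\int_0^{u-\ell}(1-\lambda g(s))^+ds$. By the tail formula for a mean, this equals $\mathbb E[X_\lambda]-\ell$. Therefore

$$\mathbb E[X_\lambda]-\lambda\ell=\sup_{t\in I}\big(t-\lambda D(t)\big).\tag{3}$$

**THEOREM 4.2.** *In the basic model, $X_{\lambda_r}$ has competitive ratio at most $\lambda_r$.*

**PROOF.** Put $\lambda=\lambda_r$. By (3), $\mathbb E[X_\lambda]\le\lambda\ell$. For $y\in I$, capping the allocation at $u$ does not change the shortage cost. Lemma 4.1 therefore gives

$$\mathbb E[TC(X_\lambda,y)]=\mathbb E[X_\lambda]+\mathbb E[S(y-\ell-Z_\lambda)]\le\lambda\ell+\lambda(y-\ell)=\lambda y.\qquad\square$$

## 5 THE COMPETITIVE RATIO FOR LARGE AND SMALL UPPER BOUNDS

We now evaluate $\lambda_r$. The derivative of $t/D(t)$ has the sign of

$$N(t)=D(t)-t\,g(t-\ell).$$

We have $N(\ell)=\ell>0$ and $N'(t)=-t\,k(t-\ell)<0$. Let $w$ be the zero of $N$, with $w=\infty$ if there is none. Then $t/D(t)$ strictly increases up to $w$ and decreases afterward.

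**THEOREM 5.1.** *The threshold $w$ is finite exactly when $b+\alpha\ell-\alpha^2\ell>0$. If $\alpha=0$, then $w=\sqrt{\ell^2+2b\ell}$. If $\alpha>0$ and $w$ is finite, it is the unique solution above $\ell$ of*

$$(b+\alpha w)e^{-\alpha w/b}=(b+\alpha\ell-\alpha^2\ell)e^{-\alpha\ell/b}.$$

*The ratio $\lambda_r$ of the basic model is as follows.*

1. *If $w$ is finite and $u\ge w$, then*
$$\lambda_r=\frac{b+\alpha w}{w-\ell+\alpha\ell}.$$
*For $\alpha=0$ this equals $\frac12\big(1+\sqrt{1+2b/\ell}\big)$.*

2. *If $u<w$, then*
$$\lambda_r=\begin{cases}\dfrac{2ub}{2b\ell+(u-\ell)^2}&\text{if }\alpha=0,\\[3mm] \dfrac{\alpha^2u}{be^{-\alpha(u-\ell)/b}-(b+\alpha\ell-\alpha^2\ell-\alpha u)}&\text{if }\alpha>0.\end{cases}$$

3. *If $u=w=\infty$, then $\lambda_r=\alpha$.*

**PROOF.** Integrating the identity $bk+\alpha g=1$ gives

$$b\,g(t-\ell)+\alpha D(t)=t-\ell+\alpha\ell.\tag{4}$$

For $\alpha=0$ we have $g(s)=s/b$, so

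$$D(t)=\ell+\frac{(t-\ell)^2}{2b},\qquad N(t)=\ell-\frac{t^2-\ell^2}{2b}.$$

For $\alpha>0$ we have $g(s)=(1-e^{-\alpha s/b})/\alpha$, so

$$\begin{aligned}\alpha^2D(t)&=\alpha t+be^{-\alpha(t-\ell)/b}-(b+\alpha\ell-\alpha^2\ell),\\ \alpha^2N(t)&=(b+\alpha t)e^{-\alpha(t-\ell)/b}-(b+\alpha\ell-\alpha^2\ell).\end{aligned}$$

The claims about $w$ follow from the expressions for $N$. In case 1, $D(w)=w/\lambda_r$ and $g(w-\ell)=1/\lambda_r$, and we substitute these into (4). In case 2, $\lambda_r=u/D(u)$. In case 3, $\lambda_r=\lim_{t\to\infty}t/D(t)=\alpha$. $\square$

In case 1, $X_{\lambda_r}$ has density $\lambda_rk(x-\ell)$ on $(\ell,w)$ and no point mass. In case 2, it has this density on $(\ell,u)$ and a point mass at $u$. These are the algorithms and ratios of Sections 4 and 5 of [1].

## 6 LOWER BOUND ON THE COMPETITIVE RATIO

The adversary uses the caterer's construction in the opposite direction. For $t\in I$, define the random demand

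$$Y_t=\max\{t-Z_1,\;\ell\}.$$

**LEMMA 6.1.** *If $g(t-\ell)\le1$, then $\mathbb E[Y_t]=D(t)$, and $\mathbb E[TC(x,Y_t)]=\max\{x,t\}$ for every $x\ge\ell$.*

**PROOF.** The tail formula gives $\mathbb E[Y_t]=t-\int_0^{t-\ell}(1-g(s))\,ds=D(t)$. If $x\ge t$, there is no shortage and the cost is $x$. If $\ell\le x<t$, then $S(Y_t-x)=S(t-x-Z_1)$, which has mean $t-x$ by Lemma 4.1. $\square$

**THEOREM 6.2.** *In the basic model, every randomized algorithm has competitive ratio at least $\lambda_r$.*

**PROOF.** Let $X$ have finite ratio $\lambda$. The demand $y=\ell$ shows that $\lambda\ge1$. We must show that $t\le\lambda D(t)$ for all $t\in I$. By (2), $t-\lambda D(t)$ decreases once $\lambda g(t-\ell)$ exceeds $1$, so it suffices to consider $t$ with $\lambda g(t-\ell)\le1$. Lemma 6.1 applies to such $t$. Drawing $Y_t$ independently of $X$, and averaging first over one variable and then over the other, we get

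$$t\le\mathbb E[TC(X,Y_t)]\le\lambda\,\mathbb E[Y_t]=\lambda D(t).\qquad\square$$

Theorems 4.2 and 6.2 together prove Theorem 2.1.

*Remark.* Reweight the law of $Y_t$ in Lemma 6.1 by the factor $y/D(t)$. Under the resulting probability distribution, $TC(x,y)/y$ has mean $\max\{x,t\}/D(t)$ for every $x\ge\ell$. Taking $t=w$ recovers the demand distributions of Section 6 of [1].

## 7 ALLOCATIONS BELOW THE LOWER BOUND

We now turn to the unrestricted model. If $\alpha\ge1$, then $OPT(y)=y$, and raising an allocation $x<\ell$ to $\ell$ never increases its cost. All the results above therefore hold unchanged.

Assume from now on that $\alpha<1$, so that $w$ is finite. We need one fact about the offline cost. If $(1-\alpha)t\le b$ and $\lambda\ge1$, then

$$OPT(y)=y\ \text{ for } y\le t,\qquad \lambda t+\alpha(y-t)\le\lambda\,OPT(y)\ \text{ for } y\ge t.\tag{5}$$

The second part holds because $t+\alpha(y-t)$ is at most both $y$ and $b+\alpha y$.

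### 7.1 Randomized Algorithm for $\alpha<1$

**THEOREM 7.1.** *Consider the unrestricted model with $\alpha<1$. If $b\le(1-\alpha)\ell$, the optimal ratio is $1$. Otherwise, define $v>\ell$ by*

$$g(v-\ell)=1-\frac{(1-\alpha)\ell}{b}.$$

*The optimal randomized ratio is then $t/D(t)$, where $t=\min\{u,w,v\}$.*

**PROOF.** If $b\le(1-\alpha)\ell$, the allocation $0$ costs $b+\alpha y=OPT(y)$ for every $y\in I$.

Otherwise $v$ exists and is unique, because $g$ increases continuously from $0$ to a limit greater than $1$ (possibly infinite). By (4) and $t\le v$,

$$t\le b+\alpha D(t),\quad\text{with equality if } t=v.\tag{6}$$

Put $\lambda=t/D(t)$ and $\gamma=g(t-\ell)$. Since $t\le w$, we have $\lambda\ge1$ and $N(t)\ge0$, that is, $\lambda\gamma\le1$. In particular, Lemma 6.1 applies to $Y_t$.

*Lower bound.* Against $Y_t$, every $x\ge\ell$ has expected cost at least $t$. An allocation $0\le x<\ell$ has expected cost $(1-\alpha)x+b+\alpha D(t)$, which is also at least $t$ by (6). Since $\mathbb E[OPT(Y_t)]\le D(t)$, no algorithm has ratio below $\lambda$.

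*Upper bound.* It suffices to find $X$ with two properties:

- $\mathbb E[TC(X,y)]\le\lambda y$ for $\ell\le y\le t$.
- If $t<u$, then $X<t$ almost surely.

Indeed, the expected cost at any demand $y>t$ is then at most $\lambda t+\alpha(y-t)$. Also, (6) and $D(t)\le t$ give $(1-\alpha)t\le b$, so (5) shows that the ratio is at most $\lambda$.

If $t=\min\{u,w\}$, the algorithm $X_{\lambda_r}$ has both properties, by Sections 4 and 5. Otherwise $t=v$. Set

$$p=\frac{1-\lambda\gamma}{1-\alpha\gamma}\in[0,1].$$

Let $X$ have mass $p$ at $0$ and density $(\lambda-\alpha p)k(x-\ell)$ on $(\ell,t)$. The total mass is $p+(\lambda-\alpha p)\gamma=1$. By (1), for $\ell\le y\le t$,

$$\mathbb E[TC(X,y)]=\mathbb E[X]+p(b+\alpha y)+(\lambda-\alpha p)(y-\ell)=\lambda y+C,$$

where $C$ does not depend on $y$. By Lemma 6.1 and equality in (6), every value of $X$ has expected cost exactly $t$ against $Y_t$. Averaging over $Y_t$ gives $t=\lambda D(t)+C$, so $C=0$. $\square$

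Recall that $t/D(t)$ strictly increases on $[\ell,w]$. For $\alpha<1$, the optimal unrestricted ratio therefore equals $\lambda_r$ exactly when $b>(1-\alpha)\ell$ and $\min\{u,w\}\le v$. In all other cases it is strictly smaller.

For example, take $\alpha=0$, $\ell=1$, $b=2$ and $u=\infty$. Allocate $0$ with probability $1/5$, and otherwise allocate uniformly on $(1,2)$. The expected cost is $\frac85\min\{y,2\}$, so the ratio is $8/5$. The formula of [1] gives the larger value $(1+\sqrt5)/2$.

### 7.2 Deterministic Algorithm for $\alpha<1$

The deterministic ratio $\lambda_d$ also remains achievable, although we do not claim that it is optimal here. Write $\rho=\lambda_d$. Since $\alpha<1$, we have $b=\rho(\rho-1)\ell$.

If $(1-\alpha)\rho\ell\le b$, allocate $x=\rho\ell$. The cost is $x\le\rho y$ for $y\le x$ and $\rho x+\alpha(y-x)$ for $y>x$, so (5) applies with $t=x$.

Otherwise $0<\rho-1<1-\alpha\le1$. Then $(\rho-1)^2\le1-\alpha$, which rearranges to $\alpha+b/\ell\le\rho$. The allocation $0$ then costs $b+\alpha y\le\rho\,OPT(y)$.

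## 8 CONCLUSION

In the basic model, the optimal randomized ratio for the Caterer's problem is the supremum of $t/D(t)$ over the possible demands. Both bounds come from identity (1), applied upward by the caterer and downward by the adversary. The distinction between large and small $u$ records only whether the demand interval contains the maximizer $w$. In the unrestricted model with $\alpha<1$, either ordering nothing is optimal for every demand, or the same formula holds with one further cutoff $v$.
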